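# The evaluation complexity of the implicit midpoint rule for nonexpansive mappings in Hilbert and Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The viscosity implicit midpoint rule $x_{j+1}=\lambda_jQx_j+\beta_jx_j+\gamma_jT(\frac{x_j+x_{j+1}}2)$ requires the solution of a nonlinear equation at every step. We determine, to leading order, how many evaluations of the nonexpansive mapping $T$ a deterministic algorithm needs to find $x_n$ within $\varepsilon$. We assume that $\lambda_j=a/j+O(j^{-2})$ with $a>0$ or that $\lambda_j\equiv0$, that $\gamma_j\to\gamma>0$ with increments $O(j^{-2})$, and that the problem is scaled so that the initial residuals of $T$ and $Q$ are at most $1/n$. For large $a$ one may instead take a domain of diameter at most one. As $n,L\to\infty$, the number of evaluations is $(1+o(1))\,nL/\ln(2/\gamma)$. Here $L=\ln\frac1{n\varepsilon}$ in infinite-dimensional Hilbert spaces, while $L=\ln\min\{\frac1\varepsilon,\frac1{n\varepsilon^2}\}$ in the worst case over uniformly smooth Banach spaces. In particular, accuracy $1/n$ costs $O(n)$ evaluations in the first setting and order $n\ln n$ in the second.

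**Keywords:** Implicit midpoint rule, viscosity technique, nonexpansive mapping, oracle complexity, lower bound.

**2020 MSC:** 47H09, 47J26, 65J15, 65Y20.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Banach space $E$. Throughout, $T:K\to K$ is nonexpansive, that is, $1$-Lipschitz, and $Q:K\to K$ is $c$-Lipschitz for a fixed $c\in[0,1)$. In 1967, Halpern [9] approximated fixed points of $T$ by mixing each new value of $T$ with an anchor. In 2000, Moudafi [14] replaced the anchor by the contraction $Q$. In 2014, Alghamdi et al. [2] brought the implicit midpoint rule into this subject through the scheme

$$x_{j+1}=(1-\gamma_j)x_j+\gamma_jT\Big(\frac{x_j+x_{j+1}}2\Big).\tag{1.1}$$

In 2015, Xu et al. [20] and Yao et al. [21] proved strong convergence in Hilbert spaces for, respectively,

$$x_{j+1}=\lambda_jQx_j+(1-\lambda_j)T\Big(\frac{x_j+x_{j+1}}2\Big),\tag{1.2}$$

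$$x_{j+1}=\lambda_jQx_j+\beta_jx_j+\gamma_jT\Big(\frac{x_j+x_{j+1}}2\Big),\qquad\lambda_j+\beta_j+\gamma_j=1.\tag{1.3}$$

In 2017, Luo et al. [12] treated (1.2) in uniformly smooth Banach spaces. In 2018, Aibinu, Pillay, Olaleru and Mewomo did the same for (1.3).

**Theorem 1.1** ([1, Theorem 3.3]). *Suppose that $E$ is uniformly smooth and $T$ has a fixed point. Let $\lambda_j,\gamma_j\in(0,1)$ and $\beta_j\in[0,1)$ satisfy $\lambda_j\to0$, $\sum\lambda_j=\infty$, $0<\liminf\beta_j\le\limsup\beta_j<1$ and $\beta_{j+1}-\beta_j\to0$. Then the sequence (1.3) converges in norm to a fixed point of $T$.*

The examples in [1] are affine, so each implicit step can be solved by hand, and the schemes are compared there by counting steps. That paper ends by asking whether the rule can be applied to non-affine mappings such as $\sin x$. Each step is a fixed point problem for a contraction, so it can be solved approximately by inner iterations. The remaining issue is the cost.

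**Problem 1.2.** How many evaluations of $T$ are needed to find the $n$th term of (1.3) within $\varepsilon$? Can the $n$ implicit equations share their work?

**Problem 1.3.** Does the answer for Hilbert spaces extend to the class of uniformly smooth spaces, as the convergence theorem does?

The closest earlier lower bounds concern a single fixed point equation. Simple iteration is optimal for one contraction in high dimension (Nemirovsky and Yudin [15]). Park and Ryu [16] found the exact optimal residuals in Hilbert spaces, and Jang and Ryu [10] showed that derivatives do not help. Contreras and Cominetti [5] proved lower bounds of order $1/n$ for the residuals of Mann iterations in normed spaces. These results bound the cost of one implicit step, or of reaching a small residual. They do not show that the costs of successive steps add up. On the other side, analyses of inexact iterations, such as [7, 11] for Halpern-type schemes, sum weighted norms of the local errors. Applied to (1.3), that approach gives about $n\ln(1/\varepsilon)/\ln(2/\gamma)$ evaluations.

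We solve Problem 1.2 to leading order for deterministic algorithms, under the parameter conditions and normalizations of Section 2. These conditions include all the parameters used for (1.2) and (1.3) in the examples of [1]. For $\varepsilon\le1/n$, the bound just mentioned is asymptotically optimal over the class of uniformly smooth spaces. For $\varepsilon=n^{-s}$ with $0<s<1$, it is improved in every Banach space by reading the inner errors as a delay along the orbit, and the improved leading term is again optimal. Hilbert spaces allow a further saving, so Problem 1.3 has a negative answer. To our knowledge, no earlier lower bound for this problem grows like the product of $n$ and $\ln(1/\varepsilon)$.

The bounds concern the iterate $x_n$ itself, not the easier task of finding some point with a small residual. The worst uniformly smooth space depends on $n$ and $\varepsilon$: it is $\ell_p$ with $p$ large.

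We use several known ideas. The resisting oracle and the chain in Theorem 3.6 come from [15]. Worst-case nonexpansive mappings were built in $\ell_\infty$ by Bravo and Cominetti [3], and (3.6) is a form of McShane's extension formula [13]. The two-index estimate in Lemma 3.1 follows the tradition of Crandall and Liggett [6] and of Cominetti et al. [4]. Theorem 3.5 uses the extragradient correction of Solodov and Svaiter [19] with a predictor like Popov's [17]. The main new ingredient is the construction in Theorem 3.3, in which one evaluation makes progress only along a monotone chain in a grid of slopes and times.

## 2. Preliminaries

We fix $c$ and sequences $\lambda_j,\beta_j\ge0$ and $\gamma_j>0$ ($j\ge1$) with $\lambda_j+\beta_j+\gamma_j=1$, such that

- **(C1)** $\gamma_j\to\gamma>0$ and $\gamma_{j+1}-\gamma_j=O(j^{-2})$;
- **(C2)** either $\lambda_j=a/j+O(j^{-2})$ with $a>0$, or $\lambda_j\equiv0$, in which case we put $a=0$.

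The letter $C$ denotes positive constants that depend only on these data. Let $n\ge2$ and $0<\varepsilon\le1$. We fix one of the following normalizations. All results hold for either choice.

- **(N1)** $\operatorname{diam}K\le1$. This choice is allowed when $a(1-c)>1-\gamma/2$.
- **(N2)** $\|x_1-Tx_1\|\le1/n$ and $\|x_1-Qx_1\|\le1/n$. This can always be arranged by rescaling.

An *algorithm* knows $E,K,Q,x_1,n,\varepsilon$ and the parameters. It evaluates $T$ at points of $K$ and returns a point of $E$. Each evaluation point, and the output, is an arbitrary function of the previous answers. Let $N_E(n,\varepsilon)$ be the least $N$ such that, for all $K,Q,x_1$, some algorithm with $N$ evaluations returns a point within $\varepsilon$ of $x_n$ for every $T$ for which the normalization holds. Put

$$S_n=\sum_{j=1}^{n-1}\frac1{\ln(2/\gamma_j)},\qquad L=\ln^+\min\Big\{\frac1\varepsilon,\frac1{n\varepsilon^2}\Big\},\qquad L_H=\ln^+\frac1{n\varepsilon},$$

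where $\ln^+=\max\{0,\ln\}$. We also write

$$q_j=\frac{\gamma_j}2,\quad\alpha_j=\frac{\lambda_j}{1-q_j},\quad h_j=\frac{\gamma_j}{1-q_j},\quad m_j=\frac{x_j+x_{j+1}}2,\quad d_j=x_{j+1}-x_j.$$

Then $q_j\le1/2$, $\alpha_j<1$ and $h_j\le2$, and (1.3) is equivalent to

$$d_j=\alpha_j(Qx_j-x_j)-h_j(m_j-Tm_j).\tag{2.1}$$

Let $h=\lim h_j$ and $\nu=a/(1-\gamma/2)$. Since $\alpha_j=\nu/j+O(j^{-2})$, there is a constant $C_0$ with

$$\Pi_j:=\prod_{i=j}^{n-1}(1-\alpha_i)\ge C_0^{-1}(j/n)^\nu\qquad(1\le j\le n).\tag{2.2}$$

The mapping $\Phi_p(y,z)=\lambda_pQy+\beta_py+\gamma_pT(\frac{y+z}2)$ satisfies

$$\|\Phi_p(y,z)-\Phi_p(y',z')\|\le\big(1-q_p-(1-c)\lambda_p\big)\|y-y'\|+q_p\|z-z'\|.\tag{2.3}$$

In particular, the equation $x_{j+1}=\Phi_j(x_j,x_{j+1})$ has a unique solution.

The first lemma is an estimate of the type proved by Sabach and Shtern [18].

**Lemma 2.1.** *For $1\le j<n$ we have $\|d_j\|+\|x_j-Tx_j\|\le C/j$ and $\|Qx_j-x_j\|\le C$. If also $p,j\ge r\ge1$, then*

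$$\|\Phi_p(x_j,x_{j+1})-x_{j+1}\|\le C|p-j|/r^2.\tag{2.4}$$

*Proof.* Put $D_j=\|Qx_j-x_j\|+\|Tm_j-x_j\|$, so that $\|d_j\|\le D_j$. Under (N1), $D_j\le2$. Under (N2), comparison with $\Phi_j(x_1,x_1)$ in (2.3) gives $\|x_{j+1}-x_1\|\le\|x_j-x_1\|+2/n$, and so $D_j\le Cj/n$. Now (2.4) follows from the identity

$$\Phi_p(x_j,x_{j+1})-x_{j+1}=(\lambda_p-\lambda_j)(Qx_j-x_j)+(\gamma_p-\gamma_j)(Tm_j-x_j).$$

For $j\ge2$, (2.3) gives

$$\|d_j\|\le(1-(1-c)\alpha_j)\|d_{j-1}\|+2\|\Phi_j(x_{j-1},x_j)-x_j\|,$$

and the last term is at most $Cj^{-2}D_{j-1}$. Under (N1), we have $(1-c)\nu>1$, and induction gives $\|d_j\|\le C/j$. Under (N2) with $a>0$, induction gives $\|d_j\|\le C/n$. If $\lambda_j\equiv0$, the identity bounds the last term by $Cj^{-2}\|d_{j-1}\|$, and again $\|d_j\|\le C/n$.

The bound on $\|x_j-Tx_j\|$ follows from $\gamma_j(Tm_j-x_j)=d_j-\lambda_j(Qx_j-x_j)$. □

Both lower bounds use a scalar orbit as a clock.

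**Lemma 2.2.** *There are $v\in(0,1]$ and an integer $j_0\ge2$, depending only on the parameters, with the following property. Let $0\le\kappa\le v$. Let $\{\tau_j\}$ be the sequence (1.3) in $\mathbb R$ for $\tau_1=0$, $Q=0$ and $T\tau=(1-\kappa/n)\tau+1$, and put $\mu_j=(\tau_j+\tau_{j+1})/2$. Then $0\le\tau_j\le2(j-1)$, and*

$$|\mu_j-\mu_i|\ge v|j-i|\qquad\text{for }1\le i<n\text{ and }j\in J:=\{j_0,\dots,n-1\}.$$

*Proof.* With $\rho=1-\kappa/n$ we have $\tau_{j+1}=((\beta_j+q_j\rho)\tau_j+\gamma_j)/(1-q_j\rho)$. Hence $0\le\tau_j\le\tau_j^0$, where $\tau_j^0$ corresponds to $\kappa=0$. The recursion $\tau_{j+1}^0=(1-\alpha_j)\tau_j^0+h_j$ gives $\tau_j^0\le2(j-1)$. It also shows that $e_j=\tau_j^0-hj/(1+\nu)$ satisfies $e_{j+1}=(1-\alpha_j)e_j+o(1)$, so $e_j=o(j)$.

Put $v=h/(7(1+\nu))$. Then $h_j-\alpha_j\tau_j^0\to7v$. By (2.1), there is $j_1$, independent of $n$ and $\kappa$, such that

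$$\tau_{j+1}-\tau_j\ge h_j-\alpha_j\tau_j^0-4\kappa\ge2v\qquad(j_1\le j<n).$$

This proves the claim when $i,j\ge j_1$. If $i<j_1$ and $j\ge j_0:=\lceil4j_1/v\rceil$, then $\mu_j-\mu_i\ge2v(j-j_1)-2j_1\ge vj$. □

**Lemma 2.3.** *Let $1\le r\le n$, $k_j\ge0$ and $\Lambda\in\mathbb R$. If $\sum_{j=r}^{n-1}\Pi_{j+1}q_j^{k_j}\le ne^{-\Lambda}$, then*

$$\sum_{j=r}^{n-1}k_j\ge(S_n-S_r)\Lambda-Cn.$$

*Proof.* Put $t_j=e^\Lambda\Pi_{j+1}q_j^{k_j}$. The inequality $\ln t_j\le t_j$ gives $k_j\ln(1/q_j)\ge\Lambda+\ln\Pi_{j+1}-t_j$. Divide by $\ln(1/q_j)\ge\ln2$ and sum. We have $\sum t_j\le n$, and $\sum\ln(1/\Pi_{j+1})\le Cn$ by (2.2). □

Call a finite-dimensional normed space $X$ *hard for $N$ evaluations* if it contains a compact convex set $K\ni0$ of diameter at most $1$ with the following property. For $x_1=0$ and $Q=0$, every algorithm with $N$ evaluations receives identical answers from some two nonexpansive mappings $T,T':K\to K$ such that

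$$\|T0\|\le1/n,\qquad\|T'0\|\le1/n,\qquad\|x_n-x_n'\|>3\varepsilon.$$

These mappings have fixed points by Brouwer's theorem.

**Lemma 2.4.** *Let $\omega=\varepsilon/(7n)$. If $X$ is hard for $N$ evaluations and $E$ has a subspace within Banach–Mazur distance $1+\omega$ of $X$, then $N_E(n,\varepsilon)>N$.*

*Proof.* Identify the subspace with $X$ so that $(1-\omega)\|x\|_X\le\|x\|_E\le\|x\|_X$. If $T:K\to K$ is nonexpansive in $X$, then $(1-\omega)T:K\to K$ is nonexpansive in $E$. By (2.3), this replacement moves $x_n$ by at most $2n\omega$.

Given an algorithm in $E$, feed it the values of $T$ multiplied by $1-\omega$. Hardness yields two normalized problems in $E$ with identical answers whose $n$th iterates are more than $3(1-\omega)\varepsilon-4n\omega\ge2\varepsilon$ apart. The common output fails for one of them. □

**Lemma 2.5** (Dvoretzky [8]). *For every $d$ and every $\omega>0$, every infinite-dimensional Banach space has a subspace within Banach–Mazur distance $1+\omega$ of $\ell_2^d$.*

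## 3. Main results

Conditions (C1) and (C2) and the chosen normalization remain in force. We first show that a truncated implicit step behaves like a slightly shortened exact step, so that the accumulated delay can be recovered by a few extra steps.

**Lemma 3.1.** *Let $1\le r<r'\le\min\{2r,n\}$ be integers and let $0<\delta\le1/2$. From any $y\in K$, using at most $(S_{r'}-S_r)\ln(1/\delta)+Cr$ evaluations, one can compute $y'\in K$ with*

$$\|y'-x_{r'}\|\le\|y-x_r\|+C\min\{\delta,\sqrt{\delta/r}\}.$$

*Proof.* Put $k_p=\lceil\ln(1/\delta)/\ln(1/q_p)\rceil$ and $\delta_p=q_p^{k_p}\le\delta$. Let $W_py$ be the result of $k_p$ iterations of $z\mapsto\Phi_p(y,z)$, starting at $z=y$. Iterating (2.3), we get for all $x,x'\in K$

$$\|W_py-x'\|\le(1-\delta_p)\|y-x\|+\delta_p\|y-x'\|+2\|\Phi_p(x,x')-x'\|.\tag{3.1}$$

If $\delta r\le1$, apply $W_r,\dots,W_{r'-1}$ in turn. By (3.1) with $(x,x')=(x_p,x_{p+1})$, each application increases the error by at most $\delta\|d_p\|\le C\delta/r$. This proves the lemma in that case.

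Now let $\sigma:=\sqrt{\delta r}>1$. Put $y_0=y$ and $t_0=r$. As long as $t_i<r'$, define

$$p=\lfloor t_i\rfloor,\qquad y_{i+1}=W_py_i,\qquad t_{i+1}=t_i+1-\delta_p.$$

The process stops after $I\le r'-r+3\delta r\le3r$ steps. Every integer $p\in[r,r')$ is used. The at most $3\delta r$ repetitions cost at most $C\delta r\ln(1/\delta)\le Cr$ evaluations. This proves the bound on the cost.

Let $V_i(j)=\sigma+(j-t_i)^2/\sigma$, so that $V_i(j)\ge\max\{\sigma,2|j-t_i|\}$. Since $\delta/\sigma=\sigma/r$,

$$(1-\delta_p)V_i(j)+\delta_pV_i(j+1)=V_{i+1}(j+1)+\frac{\delta_p(1-\delta_p)}\sigma\le\Big(1+\frac1r\Big)V_{i+1}(j+1).\tag{3.2}$$

For a large constant $C_1$, put $A_0=C_1/r$ and $A_{i+1}=(1+1/r)A_i+C_1/r^2$. We claim that

$$\|y_i-x_j\|\le\|y-x_r\|+A_iV_i(j)\qquad(0\le i\le I,\ r\le j\le r').$$

For $i=0$ this follows from Lemma 2.1. For $j=r$, use (3.1) with $x=x'=x_r$. It gives $\|y_i-x_r\|\le\|y-x_r\|+Ci/r$, which suffices because $V_i(r)\ge i$.

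The claim at $(i+1,j+1)$ follows from the claims at $(i,j)$ and $(i,j+1)$. Indeed, apply (3.1) with $(x,x')=(x_j,x_{j+1})$, and then (3.2) and (2.4), noting that

$$|p-j|\le|j+1-t_{i+1}|+1\le2V_{i+1}(j+1).$$

Finally, $A_I\le C/r$ and $V_I(r')\le2\sigma$. Thus $y'=y_I$ has the required accuracy. □

**Theorem 3.2.** *In every Banach space $E$,*

$$N_E(n,\varepsilon)\le S_nL+Cn.$$

*Proof.* Apply Lemma 3.1 successively for $r=1,2,4,\dots$ below $n$, with $r'=\min\{2r,n\}$ and with $\delta(r/n)^2$ in place of $\delta$. The total error is at most

$$C\sum_r\min\Big\{\frac{\delta r^2}{n^2},\frac{\sqrt{\delta r}}n\Big\}\le C\min\{\delta,\sqrt{\delta/n}\}.$$

This is at most $\varepsilon$ if $\delta=\delta_0e^{-L}$ with a small constant $\delta_0$. The total cost is at most $S_n\ln(1/\delta)+C\sum_rr(1+\ln(n/r))\le S_nL+Cn$. □

The next theorem shows that the leading term cannot be reduced by any algorithm.

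**Theorem 3.3.** *For all $n$ and $\varepsilon$ there is $d$ such that*

$$N_E(n,\varepsilon)\ge S_nL-C\big(L+n\ln(2+L)\big)\tag{3.3}$$

*whenever $E$ has a subspace within Banach–Mazur distance $1+\varepsilon/(7n)$ of $\ell_\infty^d$. In particular, (3.3) holds for $E=c_0$, and for $E=\ell_p$ with $p\ge p_0(n,\varepsilon)$.*

*Proof.* By enlarging $C$, we may assume that $n>j_0$ and that $L$ exceeds a large constant. By Lemma 2.4, it suffices to prove that some $\ell_\infty^d$ is hard for $N$ evaluations whenever $N$ is less than the right side of (3.3). The assertion for $\ell_p$ then follows because $\ell_p^d$ is within distance $d^{1/p}$ of $\ell_\infty^d$.

Take the clock of Lemma 2.2 with $\kappa=0$. An integer $M\ge1$ and a number $R\in[v/4,n]$ will be chosen in Step 5. Put

$$B=\max\{1,\sup_jj\alpha_j\},\qquad\zeta=\frac v{8BM}.$$

We work at a larger scale and divide by $3n$ at the end.

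**Step 1: Profiles.** A *profile* is a sequence $u=(u_j)_{1\le j<n}$ with $0\le u_j\le\zeta/R$ and $u_j=0$ for $j\notin J$. Note that $\zeta/R\le1$. Starting from $\psi_1=0$, a profile determines

$$\xi_j=(1-\alpha_j/2)\psi_j,\qquad\phi_j=\xi_j+u_j(R-\xi_j),\qquad\psi_{j+1}=\beta_j\psi_j+\gamma_j\phi_j.$$

These numbers lie in $[0,R]$ and are nondecreasing in each entry of $u$. Put $\bar\psi_j=(\psi_j+\psi_{j+1})/2$. Since $(1+\beta_j)/2=(1-q_j)(1-\alpha_j/2)$,

$$\bar\psi_j=\xi_j+q_ju_j(R-\xi_j),\qquad\psi_{j+1}=(1-\alpha_j)\psi_j+\gamma_ju_j(R-\xi_j).\tag{3.4}$$

Hence $\psi_j\le j\zeta$ and $|\psi_{j+1}-\psi_j|\le B\zeta$. It follows that

$$0\le\phi_j-\bar\psi_j\le\zeta,\qquad|\bar\psi_j-\bar\psi_i|\le B\zeta|j-i|.\tag{3.5}$$

The first formula in (3.4) and monotonicity also give the following property.

> $(*)$ If $u'\le u$ and $u_j'\le q_ju_j$, then $\phi_j(u')\le\bar\psi_j(u)$.

**Step 2: The mappings.** Let $d=1+M(N+1)$. A point $z\in\ell_\infty^d$ has a clock coordinate $z_0$ and $M$ groups of $N+1$ further coordinates. Each coordinate $\iota$ in group $g\in\{1,\dots,M\}$ has the slope $\theta_\iota=\theta_g=g/(2M)$. Define

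$$Z=\{z:\ z_0\ge0,\ 0\le z_\iota-\theta_\iota z_0\le R\text{ for all }\iota\ne0\},\qquad K=\{z\in Z:\ z_0\le2n\}.$$

Then $\operatorname{diam}K\le2n$. Let $P$ truncate $z_0$ from above at $2n$, and each $z_\iota$ at $2n\theta_\iota+R$. This is a nonexpansive retraction of $Z$ onto $K$.

In each of the rounds $s=1,\dots,N+1$ we shall *freeze* one coordinate of every group, which means that we assign a profile to it. This fixes the corresponding coordinate of the points

$$x_j=\big(\tau_j,(\theta_\iota\tau_j+\psi_j^\iota)\big),\quad m_j=\big(\mu_j,(\theta_\iota\mu_j+\bar\psi_j^\iota)\big),\quad w_j=\big(\mu_j+1,(\theta_\iota(\mu_j+1)+\phi_j^\iota)\big).$$

These points lie in $K$ and satisfy $x_1=0$, $m_j=(x_j+x_{j+1})/2$ and $x_{j+1}=\beta_jx_j+\gamma_jw_j$.

Let $\rho_s(z,j)$ be the largest absolute value of a coordinate of $z-m_j$, taken over the clock and the coordinates frozen in rounds $1,\dots,s$. Put $f_0(z)=z_0+1$. For a coordinate $\iota$ frozen in round $s$, put

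$$f_\iota(z)=\max\Big\{z_\iota+\theta_\iota,\ \max_{j\in J}\big[(w_j)_\iota-\rho_s(z,j)\big]\Big\}.\tag{3.6}$$

This function is $1$-Lipschitz and is completely determined in round $s$. Since $\rho_s(z,j)\ge|z_0-\mu_j|$ and $\phi_j^\iota\le R$, the mapping $f=(f_0,(f_\iota))$ sends $Z$ into $Z$. Thus $T=Pf$ is a nonexpansive self-mapping of $K$.

We check that $Tm_i=w_i$ for $1\le i<n$. For $j\in J$, (3.5) and Lemma 2.2 give

$$(w_j-w_i)_\iota\le\tfrac12|\mu_j-\mu_i|+(B+1)\zeta|j-i|\le|\mu_j-\mu_i|\le\rho_s(m_i,j).$$

Also $(m_i)_\iota+\theta_\iota\le(w_i)_\iota$, with equality if $i\notin J$. If $i\in J$, the term $j=i$ in (3.6) equals $(w_i)_\iota$. Hence $f(m_i)=w_i$. Therefore $x_1,\dots,x_n$ is the sequence (1.3) for $T$ and $Q=0$. Since $1\notin J$ and $\mu_1\le1$, we also have $\|T0\|\le\|w_1\|+\|m_1\|\le3$.

**Step 3: The answers to the algorithm.** Fix an algorithm with $N$ evaluations. Each group $g$ carries a current profile $u^g$, initially equal to $\zeta/R$ on $J$.

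Let $z\in K$ be the $s$th evaluation point. In each group $g$, choose an unfrozen coordinate $\iota(g)$ at which $z$ is smallest, and freeze it with the current profile $u^g$. Answer with $P\hat z$, where $\hat z$ agrees with $f(z)$ on the clock and on all frozen coordinates, and $\hat z_\iota=z_\iota+\theta_\iota$ on the others.

Say that this evaluation *hits* the cell $(g,j)\in\{1,\dots,M\}\times J$ if

$$\theta_g\mu_j+\phi_j(u^g)-z_{\iota(g)}>\rho_s(z,j).\tag{3.7}$$

After determining all hit cells, update the profiles by multiplying $u_j^g$ by $q_j$ at each of them.

We must show that the answer remains correct. Since $\iota(g)$ has just been frozen, the profile before the update satisfies

$$G(g,j):=\theta_g\mu_j+\bar\psi_j(u^g)-z_{\iota(g)}=(m_j-z)_{\iota(g)}\le\rho_s(z,j).\tag{3.8}$$

Let $u'$ be any profile that is entrywise at most the updated $u^g$. Then

$$\theta_g\mu_j+\phi_j(u')-z_{\iota(g)}\le\rho_s(z,j)\qquad(j\in J).$$

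For a hit cell this follows from $(*)$ and (3.8). For any other cell it follows from monotonicity. Suppose that a coordinate $\iota$ of group $g$ is frozen with such a profile $u'$ in a round $s'>s$. Then

$$(w_j)_\iota-\rho_{s'}(z,j)\le\theta_g+z_{\iota(g)}\le\theta_g+z_\iota\qquad(j\in J).$$

So $f_\iota(z)=z_\iota+\theta_\iota$, as was answered.

After $N$ evaluations, one coordinate of each group is unfrozen. In round $N+1$ we freeze these either with their final profiles $u^g$ or with the zero profile. This gives two mappings $T,T'$ that agree with all the answers, and

$$\|x_n-x_n'\|=\max_g\psi_n(u^g).\tag{3.9}$$

**Step 4: One evaluation hits at most $M+4R/v$ cells.** If $(g,j)$ is hit, then (3.7) and $z_{\iota(g)}\ge\theta_gz_0$ give

$$|z_0-\mu_j|<\tfrac12|z_0-\mu_j|+R.$$

By Lemma 2.2, the time indices of any two hit cells differ by less than $4R/v$.

Suppose that $(g,j')$ and $(g',j)$ are both hit, where $g<g'$ and $j<j'$. By (3.5), (3.7) and (3.8),

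$$G(g,j')+\zeta>G(g',j'),\qquad G(g',j)+\zeta>G(g,j).$$

When these inequalities are added, the coordinates of $z$ cancel. Using (3.5) again, we obtain

$$2\zeta>(\theta_{g'}-\theta_g)(\mu_{j'}-\mu_j)-2B\zeta(j'-j)\ge\Big(\frac v{2M}-2B\zeta\Big)(j'-j)\ge\frac v{4M}\ge2\zeta.$$

Here $\mu_{j'}>\mu_j$ by the proof of Lemma 2.2. This contradiction shows that the hit cells form a chain in the product order. Hence $g+j$ takes distinct values on them, and the bound follows.

**Step 5: Counting.** Put $\eta=9n\varepsilon$, and choose

$$R=\max\{1,2C_0\eta L^\nu\},\qquad M=\lceil RL\rceil,\qquad r=\max\{j_0,\lceil n/L\rceil\}.$$

Since $\varepsilon\le e^{-L}$ and $L$ is large, we have $R\le n$ and $r\le n$.

Suppose that (3.9) is at most $\eta$. By Step 4, some group has final profile $u_j=(\zeta/R)q_j^{k_j}$, $j\in J$, with

$$\sum_{j\in J}k_j\le N\Big(1+\frac4{vL}\Big).\tag{3.10}$$

For this profile and $j\ge r$, (3.4) and (2.2) give $\xi_j\le\psi_j\le\psi_n/\Pi_j\le R/2$. Summing (3.4), we find

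$$\eta\ge\psi_n\ge\frac\zeta2\sum_{j=r}^{n-1}\gamma_j\Pi_{j+1}q_j^{k_j}.$$

Since $e^{-L}=\max\{\varepsilon,n\varepsilon^2\}$, it follows that

$$\sum_{j=r}^{n-1}\Pi_{j+1}q_j^{k_j}\le C\eta M\le C\eta\max\{1,\eta\}L^{\nu+1}\le Cne^{-L}L^{\nu+1}.$$

Apply Lemma 2.3 with $\Lambda=L-C\ln L$, and note that $S_rL\le C(L+n)$. We get $\sum k_j\ge S_nL-C(L+n\ln L)$. Because $S_n\le Cn$, (3.10) gives the same lower bound for $N$, with a larger constant.

Thus, when $N$ is less than the right side of (3.3), the distance (3.9) exceeds $9n\varepsilon$ for every algorithm. Dividing the construction by $3n$ shows that $\ell_\infty^d$ is hard for $N$ evaluations. □

**Remark 3.4.** If $\varepsilon\le n^{-2}$, the factor $\ln(2+L)$ in (3.3) can be removed. Take $M=1$ and $R=v/4$ in Step 5. By Step 4, each evaluation then hits at most one cell. The inequality $\psi_j\le R/2$ still holds for $j\ge r$, because $\eta\le9e^{-L/2}$. Lemma 2.3 now applies with $\Lambda=L-C$.

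In a Hilbert space, the local errors can be made to add in squares.

**Theorem 3.5.** *In every Hilbert space $H$,*

$$N_H(n,\varepsilon)\le S_nL_H+Cn.$$

*Proof.* Compose $T$ and $Q$ with the metric projection onto $K$. This extends them to $H$ without changing $\{x_j\}$. The mapping $A=I-T$ satisfies

$$\|Ax-Ay\|^2\le2\langle Ax-Ay,x-y\rangle.\tag{3.11}$$

With the nonexpansive mapping $G_j=(1-\alpha_j)I+\alpha_jQ$, (2.1) reads $x_{j+1}=G_jx_j-h_jAm_j$.

**Step 1: The algorithm.** Let $0<\delta\le1/8$, $\delta_j=\delta(j/n)^2$ and $k_j=\lceil\ln(1/\delta_j)/\ln(1/q_j)\rceil$. Start with $y_1=x_1$ and $b_0=0$. At step $j$, put

$$\bar y=\tfrac12(y_j+G_jy_j),\qquad\Gamma z=(1-q_j)\bar y+q_jTz,\qquad z^0=\bar y-\tfrac{h_j}2b_{j-1},$$

$$z_j=\Gamma^{k_j}z^0,\qquad b_j=Az_j,\qquad y_{j+1}=G_jy_j-h_jb_j.$$

The total cost is $\sum_{j<n}(k_j+1)\le S_n\ln(1/\delta)+Cn$.

The defect $e(z)=z-\bar y+\frac{h_j}2Az=(z-\Gamma z)/(1-q_j)$ is $3$-Lipschitz. Put $e_j=e(z_j)=z_j-\frac12(y_j+y_{j+1})$. Since $z^0-z_j=\frac{h_j}2(b_j-b_{j-1})-e_j$, we have

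$$\|e_j\|\le\delta_j\|e(z^0)\|\le\delta_j\big(4\|e_j\|+3\|b_j-b_{j-1}\|\big).$$

Put $g_j=b_j-Am_j$ and $s_j=Am_j-Am_{j-1}$, with the conventions $g_0=0$ and $Am_0=0$. Then

$$\|e_j\|\le6\delta_j\big(\|g_j\|+\|g_{j-1}\|+\|s_j\|\big).\tag{3.12}$$

**Step 2: Propagation of the error.** Let $\Delta_j=y_j-x_j$ and $\eta_j=G_jy_j-G_jx_j-\Delta_j$. Then $\|\eta_j\|\le2\alpha_j\|\Delta_j\|$ and $\langle\eta_j,2\Delta_j+\eta_j\rangle\le0$. Moreover,

$$\Delta_{j+1}-\Delta_j=\eta_j-h_jg_j,\qquad\Delta_{j+1}+\Delta_j=2(z_j-m_j-e_j).$$

By (3.11),

$$\begin{aligned}\|\Delta_{j+1}\|^2-\|\Delta_j\|^2&=\langle\eta_j,2\Delta_j+\eta_j-h_jg_j\rangle-2h_j\langle g_j,z_j-m_j-e_j\rangle\\&\le-h_j\|g_j\|^2+h_j\|g_j\|\big(\|\eta_j\|+2\|e_j\|\big)\\&\le-\tfrac{h_j}2\|g_j\|^2+8\alpha_j^2\|\Delta_j\|^2+8\|e_j\|^2.\end{aligned}$$

Insert (3.12) and sum over an initial segment of indices. If $\delta$ is below a small constant, the negative terms absorb all the terms containing $g_j$, because $\inf h_j>0$. Since $\sum\alpha_j^2<\infty$, the discrete Gronwall inequality gives

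$$\|\Delta_n\|^2\le C\delta^2n^{-4}\sum_{j<n}j^4\|s_j\|^2.\tag{3.13}$$

**Step 3: Second differences of the exact orbit.** For $2\le j<n$, (2.1) and Lemma 2.1 give $\|d_j-d_{j-1}+h_js_j\|\le Cj^{-2}$. By (3.11),

$$h_j\|s_j\|^2\le\langle h_js_j,d_j+d_{j-1}\rangle\le\|d_{j-1}\|^2-\|d_j\|^2+Cj^{-3}.$$

Multiply by $j^4$ and sum by parts. As $\|d_j\|\le C/j$ and $\|s_1\|\le C$, we get $\sum_{j<n}j^4\|s_j\|^2\le Cn^2$. Thus (3.13) gives $\|y_n-x_n\|\le C\delta/n$. It remains to take $\delta=\delta_0e^{-L_H}$ with a small constant $\delta_0$. □

**Theorem 3.6.** *In every infinite-dimensional Banach space $E$,*

$$N_E(n,\varepsilon)\ge S_nL_H-C(L_H+n).$$

*Proof.* We may assume that $n>j_0$ and $L_H>0$. By Lemmas 2.4 and 2.5, it suffices to show that a Euclidean space is hard for $N$ evaluations whenever $N$ is less than the stated bound.

**Step 1: The mappings.** Take the clock of Lemma 2.2 with $\kappa=v$. For $j\in J$, let $B_j$ be the ball of radius $R=v^{3/2}/(2\pi\sqrt n)$ about $0$ in $\mathbb R^{2N+1}$. Give $K=[0,2n]\times\prod_{j\in J}B_j$ the Euclidean norm, so that $\operatorname{diam}K\le3n$. For nonexpansive mappings $U_j:B_j\to B_j$, put

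$$\vartheta_j(\tau)=\pi\min\Big\{1,\frac{2|\tau-\mu_j|}v\Big\},\qquad F_j(\tau,y)=\begin{cases}\cos\vartheta_j(\tau)\,U_jy,&\vartheta_j(\tau)\le\pi/2,\\|\cos\vartheta_j(\tau)|\,y,&\vartheta_j(\tau)\ge\pi/2,\end{cases}$$

$$T\big(\tau,(y_j)\big)=\Big(\min\{(1-v/n)\tau+1,\,2n\},\ \big(F_j(\tau,y_j)\big)\Big).$$

Along any segment in $K$, the derivatives satisfy, almost everywhere,

$$\|\dot F_j\|^2\le\big(|\cos\vartheta_j|\,\|\dot y_j\|+R|\sin\vartheta_j|\,|\dot\vartheta_j|\big)^2\le\|\dot y_j\|^2+R^2\dot\vartheta_j^2.$$

The intervals $|\tau-\mu_j|<v/2$ are disjoint, so $R^2\sum_j\dot\vartheta_j^2\le(v/n)\dot\tau^2$. Since $(1-v/n)^2+v/n\le1$, the mapping $T:K\to K$ is nonexpansive. Each value of $T$ requires at most one value of one of the $U_j$.

Let $x_1=0$ and $Q=0$. The first coordinate of $x_i$ is $\tau_i$ for $i\le n$. We have $F_j(\mu_j,\cdot)=U_j$, while $F_j(\mu_i,\cdot)$ is the identity for $i\ne j$. So the $j$th block of $x_n$ equals $2\Pi_{j+1}p_j$, where $p_j$ is the fixed point of $q_jU_j$. Also $\|T0\|\le\|Tm_1\|+\|m_1\|\le3$.

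**Step 2: The answers.** Each block is treated separately. When $U_j$ is needed for the $s$th time, at the point $y^s$, choose a unit vector $e_s$ orthogonal to $e_1,\dots,e_{s-1},y^1,\dots,y^s$. Use the value

$$P_{B_j}\Big(\frac R2e_1+\sum_{i<s}\langle y^s,e_i\rangle e_{i+1}\Big),$$

where $P_{B_j}$ is the metric projection. Suppose that $U_j$ is needed $k_j$ times in all, so that $\sum k_j\le N$. At the end, choose a unit vector $e_{k_j+1}$ orthogonal to $e_1,\dots,e_{k_j}$. For either sign of this vector, the mapping

$$U_jy=P_{B_j}\Big(\frac R2e_1+\sum_{i=1}^{k_j}\langle y,e_i\rangle e_{i+1}\Big)$$

is nonexpansive and agrees with the values used. Moreover, $p_j=\frac R2\sum_{i=1}^{k_j+1}q_j^ie_i$.

Reversing the last vector in every block gives two mappings with identical answers and

$$\|x_n-x_n'\|^2=4R^2\sum_{j\in J}\Pi_{j+1}^2q_j^{2k_j+2}.$$

If $\|x_n-x_n'\|\le9n\varepsilon$, the Cauchy–Schwarz inequality gives $\sum_{j\in J}\Pi_{j+1}q_j^{k_j}\le Cn^2\varepsilon=Cne^{-L_H}$. Lemma 2.3 then yields $N\ge S_nL_H-C(L_H+n)$. For smaller $N$, dividing the construction by $3n$ proves hardness. □

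Since $S_n\sim n/\ln(2/\gamma)$, and $\ell_p$ is uniformly smooth for $1<p<\infty$, the four theorems combine as follows.

**Corollary 3.7.** *Assume (C1), (C2) and either normalization. Let $H$ be an infinite-dimensional Hilbert space, and let $N_{\rm us}$ be the supremum of $N_E$ over all uniformly smooth Banach spaces. Then*

$$N_H(n,\varepsilon)\sim\frac{nL_H}{\ln(2/\gamma)}\quad(n,L_H\to\infty),\qquad N_{\rm us}(n,\varepsilon)\sim N_{c_0}(n,\varepsilon)\sim\frac{nL}{\ln(2/\gamma)}\quad(n,L\to\infty).$$

*In particular, $N_H(n,1/n)=O(n)$, whereas $N_{\rm us}(n,1/n)\sim n\ln n/\ln(2/\gamma)$.*

The product of $n$ and the logarithm is due to nonlinearity. For affine data of the kind used in [1], their sum suffices.

**Proposition 3.8.** *Let $\operatorname{diam}K\le1$, let $T$ be affine, and let $Qx=cx+(1-c)u$ with $u\in K$. Then $x_n$ can be found within $\varepsilon$ using $O(n+\ln(1/\varepsilon))$ evaluations.*

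*Proof.* We have

$$x_{j+1}=(1-q_j)\sum_{k\ge0}q_j^kT^ko_j,\qquad o_j=\frac{\lambda_jQx_j+\beta_jx_j+q_jTx_j}{1-q_j}.$$

By induction, $x_j$ is a convex series in the points $T^kx_1$ and $T^ku$, with coefficients that do not depend on $T$. Let $\pi_{j,k}$ be the total coefficient of degree $k$, and put $Y_j=\sum_k\pi_{j,k}(3/2)^k$. Then $Y_1=1$ and

$$Y_{j+1}\le\frac{1-q_j}{1-3q_j/2}\cdot\frac32Y_j\le3Y_j.$$

Replacing the terms of degree greater than $k$ by $x_1$ therefore changes $x_n$ by at most $3^n(2/3)^k$. The remaining terms require $2k$ evaluations. □

## 4. Applications

### 4.1. Accretive mappings

The mapping $A=I-T$ is accretive. The implicit midpoint rule for $u'+Au=0$ with step $h\in(0,2]$ is

$$x_{j+1}=x_j-hA\Big(\frac{x_j+x_{j+1}}2\Big).\tag{4.1}$$

By (2.1), this is (1.1) with $\gamma_j=2h/(2+h)$. Take $Q\equiv x_1$, rescale by $1/n$, and apply Corollary 3.7 under (N2). This gives the following result.

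**Theorem 4.1.** *Fix $h\in(0,2]$, and consider $A=I-T$ with $T$ nonexpansive and $\|Ax_1\|\le1$. The least worst-case number of evaluations with which a deterministic algorithm finds the $n$th term of (4.1) within $\varepsilon$ is*

$$(1+o(1))\frac{n\Lambda}{\ln(1+2/h)}\qquad(n,\Lambda\to\infty).$$

*Here $\Lambda=\ln(1/\varepsilon)$ in an infinite-dimensional Hilbert space, and $\Lambda=\ln\min\{n/\varepsilon,n/\varepsilon^2\}$ over the class of uniformly smooth spaces.*

### 4.2. Comparison of the schemes

By (2.1), step $j$ has length $h_j$ as a time step for $I-T$. Suppose that a scheme satisfying (C1) and (C2) is run up to time $t$, so that $n\sim t/h$, and that the required accuracy is $t^{-s}$ with $s>1/2$. By Corollary 3.7, its cost over uniformly smooth spaces is

$$(1+o(1))\,\frac{\min\{s,2s-1\}}{h\ln(1+2/h)}\;t\ln t.$$

The denominator increases with $h$. Scheme (1.2) has $h=2$, while the hypothesis $\liminf\beta_j>0$ of Theorem 1.1 forces $h<2$. Under that hypothesis, (1.3) is therefore cheaper than (1.2) per step, but more expensive per unit of time.

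## 5. Numerical examples

The values in this section are computed from the formulas above.

**Example 5.1.** Let $\varepsilon=n^{-s}$. Table 1 gives the coefficient of $n\ln n/\ln(2/\gamma)$ in the optimal number of evaluations. A zero means that $O(n)$ evaluations suffice.

Table 1: The three ranges of accuracy.

| Range | Infinite-dimensional Hilbert space | Worst uniformly smooth space |
|---|---|---|
| $0<s\le1/2$ | $0$ | $0$ |
| $1/2<s\le1$ | $0$ | $2s-1$ |
| $s>1$ | $s-1$ | $s$ |

**Example 5.2.** In [1, Example 5.1], scheme (1.2) is used with $\lambda_j=2/(4j+5)$, and scheme (1.3) with $\lambda_j=1/(4j+5)$ and $\gamma_j=3j/(4j+5)$. Both choices satisfy (C1) and (C2), so our results apply under (N2). The vanishing steps used there for (1.1) do not satisfy (C1).

Table 2: Leading constants for these parameters.

| Scheme | $\gamma$ | $h$ | Per step, $1/\ln(2/\gamma)$ | Per unit of time, $1/(h\ln(2/\gamma))$ |
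|---|---|---|---|---|
| (1.2) | $1$ | $2$ | $1.44$ | $0.72$ |
| (1.3) | $3/4$ | $6/5$ | $1.02$ | $0.85$ |

**Example 5.3.** Let $E=K=\mathbb R$, $Tx=\sin x$, $Qx=x/4$ and $x_1=1$, with either set of parameters from Example 5.2. Both initial residuals are at most $1$. After rescaling by $1/n$, the explicit algorithm of Theorem 3.5 finds $x_n$ within $\varepsilon$ from at most $S_n\ln(1/\varepsilon)+Cn$ values of the sine. No closed form for the implicit step is needed. We do not claim that this count is optimal for this particular mapping.

**Conclusion 5.4.** Under (C1) and (C2), the implicit midpoint rule can be carried out for every nonexpansive mapping at a cost whose worst-case leading term is given by Corollary 3.7. To leading order, Hilbert spaces are the cheapest infinite-dimensional Banach spaces for this task, while uniform smoothness alone gives no saving over arbitrary norms.

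## Open question

Fix $p\in(1,\infty)$ with $p\ne2$. What is the order of $N_{\ell_p}(n,1/n)$? Theorem 3.2 gives $O(n\ln n)$, but the matching bound of Theorem 3.3 requires $p$ to grow with $n$.
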